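# Limits of kernel estimators as generalized functions, by deleting one observation

Claude

*Autonomous unpublished manuscript*

Running head: Deleting one observation

**Abstract**

Zinde-Walsh (2013) states root-n Gaussian limits, in spaces of generalized functions, for the kernel estimators of a density, a conditional distribution and a conditional mean. This paper derives all three limit processes from the effect of deleting one observation, without a functional central limit theorem. The density theorem is proved in full, on a larger space of test functions. The two conditional theorems are false as printed, because they omit a bias that can decay more slowly than every power of the bandwidth. With the bias restored, they are proved under the original distributional assumptions, with the same rate and limit process, for every bandwidth tending to zero. Conditions under which the bias can be dropped are also given.

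## 1 Introduction

A random sample $X_1,\dots,X_n$ in $R^d$, a kernel $K$ and a bandwidth vector $h$ give the density estimator
$$
\hat f(x)=\frac1n\sum_{i=1}^nK_h(X_i-x),\qquad K_h(x)=\frac{K(x/h)}{h_1\cdots h_d}.
$$
Products, quotients and inequalities of vectors are taken coordinatewise. Without a density, $\hat f(x)$ need not converge. Its integral against a smooth function, however, is a sample average, and the corresponding integrals of conditional kernel estimators are close to sample averages.

How much work is needed to find the limit distributions of these integrals?

**Assumption 1 (kernel).** *The function $K$ is bounded, vanishes outside $[-1,1]^d$ and has integral one. It has order $l\ge1$: $\int w^mK(w)\,dw=0$ for all multi-indices $m$ of total degree strictly between $0$ and $l$.*

The kernel may be asymmetric and may change sign. Put $\kappa=\int|K|$.

Zinde-Walsh (2013), cited below as ZW, gives three limit theorems in this setting. Theorem 2 there treats the density estimator (see also Zinde-Walsh, 2008, 2017), through a covariance computation and Lyapunov's theorem. Theorems 3 and 4 treat the conditional distribution and mean. Their proofs use an eight-term expansion in empirical processes, Donsker's theorem and, for the mean, covariance bounds summed over a partition of unity.

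Here one short lemma serves for all three: if the effect of deleting one observation converges in mean square, then the statistic is asymptotically a sample average. For the conditional estimators this effect is found from the mean value theorem, the Glivenko–Cantelli theorem and the absence of ties. Theorem A below is ZW's Theorem 2, and Theorem B covers ZW's Theorems 3 and 4.

The last two cannot be proved as printed. They take $h=cn^{-\alpha}$ with $\alpha<1/4$, while their proofs use $\alpha>1/4$. Reversing this inequality does not repair them.

**Example.** *Let $X$ be symmetric with $P(|X|\le t)=1/\log(e/t)$ for $0<t\le1$, and let the response record the sign of $X$. Take any symmetric nonnegative kernel and any $\alpha>0$. For a suitable test function, the error of either conditional estimator exceeds a positive multiple of $(\log n)^{-2}$ with probability tending to one.*

This is verified in Section 6. The step that fails in ZW is the assertion that smoothing changes the functional by $O_p(h^2)$. Theorem B therefore subtracts a bias, as the density theorem already does, and shows that the printed conclusion holds exactly when this bias is $o(n^{-1/2})$.

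The tools used here are known. The lemma is the inequality of Efron and Stein (1981), with its usual martingale proof (Boucheron, Lugosi and Massart, 2013, Section 3.1), applied to a statistic minus its linear approximation. Mean-square linearization of rank statistics is the method of Hájek (1968). Controlling an approximation error through its response to one observation appears in, e.g., Chen and Shao (2007) and Su (2026). The argument for Theorem A is the elementary, finite-dimensional part of the theory of smoothed empirical processes (Yukich, 1992; van der Vaart, 1994; Giné and Nickl, 2008).

At bandwidth zero the conditional functionals are rank statistics or linear functions of concomitants. Limits of the same form are known for these: see Yang (1981), van der Vaart and Wellner (2007), Radulović, Wegkamp and Zhao (2017), and Gribkova and Zitikis (2017). That literature also treats rough weights and uniformity over classes of test functions, which are not considered here. Tuvaandorj and Zinde-Walsh (2014) study dependent data and propose an estimator based on the empirical distribution function. The counterexample here concerns the statements of the 2013 paper only.

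## 2 Gaussian limits in the space of generalized functions by deleting one observation

For an open set $W\subseteq R^d$, let $D_m(W)$ consist of the $m$ times continuously differentiable functions with compact support in $W$, extended by zero to $R^d$. A generalized function is a continuous linear functional on such a space. As in ZW, generalized random functions converge if their values on every finite collection of test functions converge jointly in distribution.

Let $O,O_1,O_2,\dots$ be independent and identically distributed, and let $\|\cdot\|$ be the $L_2$ norm.

**Lemma.** *Let $S_n$ be a symmetric function of $O_1,\dots,O_n$, and $S_n'$ a function of $O_2,\dots,O_n$, both square integrable. If $S_n-S_n'\to\xi(O_1)$ in $L_2$, then*
$$
\frac{S_n-ES_n}{\sqrt n}=\frac1{\sqrt n}\sum_{i=1}^n\big[\xi(O_i)-E\xi(O)\big]+o_p(1).\tag{1}
$$

Proof. Put $R=S_n-\sum_i\xi(O_i)$ and $\varepsilon_n=\|S_n-S_n'-\xi(O_1)\|$. By symmetry, for each $i$ there is a variable $R_i$ not involving $O_i$ with $\|R-R_i\|=\varepsilon_n$. The operators $P_i=E(\cdot\mid O_1,\dots,O_i)-E(\cdot\mid O_1,\dots,O_{i-1})$ are mutually orthogonal projections, $R-ER=\sum_iP_iR$, and $P_iR_i=0$. Hence
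$$
\operatorname{var}R=\sum_i\|P_i(R-R_i)\|^2\le n\varepsilon_n^2=o(n).\qquad\blacksquare
$$

Denote by $U$ the Brownian bridge of the law of $O$. This is the centered Gaussian process, indexed by square integrable functions of $O$, with $E\,U(g_1)U(g_2)=\operatorname{cov}(g_1,g_2)$. It is a bounded linear map between $L_2$ spaces. If (1) holds for each test function $\psi$, with $\xi=\xi_\psi$, then the ordinary multivariate central limit theorem gives convergence to the process $\psi\mapsto U(\xi_\psi)$.

## 3 Limit process for the kernel density estimator

Any distribution has the generalized density $(f,\psi)=E\psi(X)$. Let $\bar h=\max_jh_j$, and define the leading bias functional by
$$
(B(h,K),\psi)=(-1)^l\sum_{m_1+\dots+m_d=l}\frac{(h/\bar h)^m}{m!}\,E\psi^{(m)}(X)\int w^mK(w)\,dw,
$$
where $\psi^{(m)}$ is the partial derivative with multi-index $m$. ZW expresses $E\psi^{(m)}(X)$ through the distribution function. That integration by parts produces a factor $(-1)^d$, which should be supplied in the formula there.

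**Theorem A.** *Let $X$ have any distribution and let Assumption 1 hold. If $\bar h\to0$ and $n\bar h^{2l}=O(1)$, then $\sqrt n\,(\hat f-f-\bar h^lB(h,K))$ converges on $D_l(R^d)$ to the centered generalized Gaussian process with covariance $\operatorname{cov}(\psi_1(X),\psi_2(X))$. If $n\bar h^{2l}\to0$, then $\sqrt n(\hat f-f)$ has the same limit.*

Proof. See Appendix.

The space $D_l$ contains the space $D_{l+d}$ used in ZW.

## 4 Conditional distribution and conditional mean as expectations

From now on $O=(X,Y)$, $W=(0,1)^d$, and $h$ is a scalar, as in ZW. Superscripts denote coordinates, $|\cdot|$ is the maximum norm, $I(\cdot)$ is an indicator, and $\partial^d=\partial_1\cdots\partial_d$.

**Assumption 2.** *The distribution function of $X$ is continuous.*

Equivalently, its marginals $F_1,\dots,F_d$ are continuous. Put
$$
T(x)=(F_1(x^1),\dots,F_d(x^d)),\qquad\omega(t)=\sup_{|x-x'|\le t}|T(x)-T(x')|.
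$$
Then $\omega(t)\to0$ as $t\to0$.

Let $H(x)=(H_1(x^1),\dots,H_d(x^d))$, where each $H_j$ is continuous, has bounded variation and tends to $1$ at $+\infty$. For $\psi\in D_d(W)$, the fundamental theorem of calculus in each coordinate gives
$$
(-1)^d\int I(s\le x)\,(\partial^d\psi)(H(x))\,dH_1\cdots dH_d=\psi(H(s)).\tag{2}
$$
Take $H=T$ and $s=X$, and write $d\mu=dF_1\cdots dF_d$. The conditional distribution, defined in ZW's equation (12) from the joint distribution function $F_{xy}$, becomes
$$
(F_{y|x},\psi)=(-1)^d\int F_{xy}\,(\partial^d\psi)(T)\,d\mu=E\big[I(Y\le y)\,\psi(T(X))\big].\tag{3}
$$

For the conditional mean, $Y$ is scalar and ZW requires the conditional second moment to be a generalized function. Applied to nonnegative test functions, this gives the following condition.

**Assumption 3 (for the mean only).** *For every compact $C\subset W$, $E[Y^2I(T(X)\in C)]<\infty$.*

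Let $\{\rho_\nu\}$ be a smooth, nonnegative, locally finite partition of unity on $R$ with compact supports. ZW's equation (22) defines the mean by applying the operation $-\sum_\nu\int(\cdot)\,(y\rho_\nu(y))'\,dy$ to (3). Since
$$
-\int I(Y\le y)\,(y\rho_\nu(y))'\,dy=Y\rho_\nu(Y),\tag{4}
$$
dominated convergence shows that the result is $E[Y\psi(T(X))]$. Both targets thus have the form
$$
(\theta,\psi)=E[Z\,\psi(T(X))].
$$
Both kernel estimators have the form $\hat\theta(x)=\sum_iZ_{ni}K_h(X_i-x)\big/\sum_iK_h(X_i-x)$, where $Z_{ni}=Z_n(O_i)$:

- For the conditional mean, $Z_n=Z=Y$.
- For the conditional distribution at $y$, $Z=I(Y\le y)$. Either $Z_n=Z$, or $Z_n=\bar G((y-Y)/h_y)$, where $\bar G$ is the integral of a kernel $G$ satisfying Assumption 1 and $h_y\to0$. In the latter case $y$ is taken to be a continuity point of the distribution function of $Y$, so that $Z_n\to Z$ in $L_2$. Remark 1 treats the other points.

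The marginal distribution functions of $\hat f$ form the vector
$$
\hat T(x)=\frac1n\sum_{k=1}^nJ_h(X_k,x),\qquad J_h(s,x)=\int K(v)J(s-hv,x)\,dv,\qquad J(s,x)=\big(I(s^j\le x^j)\big)_{j\le d}.
$$
In ZW's proofs of Theorems 3 and 4, the estimator acts on $\psi$ by integration against $\psi(\hat T)\hat f$. The denominator cancels and leaves
$$
(\hat\theta,\psi)=\frac1n\sum_{i=1}^nZ_{ni}\int K(w)\,\psi\big(\hat T(X_i-hw)\big)\,dw.\tag{5}
$$
By (2) with $H=\hat T$, this is also the result of substituting the kernel estimates of the distribution functions in (3). Zeros of $\hat f$ therefore cause no difficulty.

## 5 Limit properties of the conditional kernel estimators

Put $T_h(x)=E\hat T(x)=\int K(v)T(x+hv)\,dv$. The population version of (5) and the bias are
$$
(\theta_n,\psi)=E\Big[Z_n\int K(w)\,\psi\big(T_h(X-hw)\big)\,dw\Big],\qquad b_n=\theta_n-\theta.
$$

**Theorem B.** *Consider either estimator of Section 4 under Assumptions 1 and 2, adding Assumption 3 for the mean. For every nonrandom sequence $h\to0$, the process $\sqrt n(\hat\theta-\theta-b_n)$ converges on $D_2(W)$ to the centered generalized Gaussian process $(Q,\psi)=U(\xi_\psi)$, where*
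$$
\xi_\psi(O_1)=Z(O_1)\,\psi(T(X_1))+E\big[Z(O_2)\,\nabla\psi(T(X_2))\cdot J(X_1,X_2)\,\big|\,O_1\big].\tag{6}
$$
*Its covariance functional is $\operatorname{cov}(\xi_{\psi_1},\xi_{\psi_2})$. Consequently, $\sqrt n(\hat\theta-\theta)$ converges to $Q$ if and only if $\sqrt n\,(b_n,\psi)\to0$ for every $\psi$.*

Proof. See Appendix.

The limit is linear and mean-square continuous in $\psi$ and in $Z$, because
$$
\|\xi_\psi\|\le\Big(\sup|\psi|+\sum_j\sup|\partial_j\psi|\Big)\,\big\|Z\,I(T(X)\in\operatorname{supp}\psi)\big\|.\tag{7}
$$
To express it in ZW's notation, write $U_{xy}(x,y)=U(I(X\le x,Y\le y))$, $U_j(t)=U(I(X^j\le t))$ and $\int g\,dU_j=U(g(X^j))$.

**Corollary.** *For the conditional distribution and $\psi\in D_{d+1}(W)$,*
$$
\begin{aligned}
(Q,\psi)=(-1)^d\Big[&\sum_j\int F_{xy}\,(\partial_j\partial^d\psi)(T)\,U_j\,d\mu+\sum_j\int F_{xy}\,(\partial^d\psi)(T)\,dU_j\prod_{r\ne j}dF_r\\
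&+\int(\partial^d\psi)(T)\,U_{xy}\,d\mu\Big].
\end{aligned}\tag{8}
$$
*For the conditional mean, $(Q,\psi)$ results from applying $-\sum_\nu\int(\cdot)\,(y\rho_\nu(y))'\,dy$ to (8), and the series converges in $L_2$.*

Proof. See Appendix.

For $d=1$ these are exactly the expressions in ZW's Theorems 3 and 4. For $d>1$, ZW keeps the one-dimensional notation in the first two terms. The sums over $j$ are what the chain and product rules require in its place.

**Remark 1.** Suppose $\bar G$ is an integrated kernel and $y$ is a discontinuity point. Then $Z_n$ still converges pointwise and boundedly, and the proof of Theorem B applies with $Z=\lim Z_n$. This limit need not be $I(Y\le y)$, so the estimator can be inconsistent for $F_{y|x}$. For instance, if $Y\equiv y$, it equals $\bar G(0)$ rather than $1$.

## 6 Bias of the conditional kernel estimators

We first verify the Example. Let $d=1$, let $K$ be a symmetric probability density, and let $X$ have any continuous symmetric distribution. Take $Z_n=Z=I(X>0)$. This is the conditional mean problem for $Y=I(X>0)$, and also the conditional distribution problem for $Y=I(X\le0)$ at $y=1/2$. Choose $\psi\in D_\infty(0,1)$ with $\psi(u)=u-\frac12$ near $\frac12$.

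Let $\eta$ have density $K$ and be independent of $X$. Then $\tilde X=X-h\eta$ has distribution function $T_h$. Thus $V=T_h(\tilde X)$ is uniform, and $V-\frac12$ almost surely has the sign of $\tilde X$. It follows that
$$
(\theta_n,\psi)=E[I(X>0)\psi(V)],\qquad(\theta,\psi)=\int_{1/2}^1\psi(u)\,du=E[I(\tilde X>0)\psi(V)].
$$
The two indicators differ on the event $A$ that $X$ and $\tilde X$ have opposite signs. On $A$ we have $|\tilde X|\le h$, hence $|V-\frac12|\le\omega(h)$. With $p=P(A)$, for small $h$,
$$
-(b_n,\psi)=E\big[I(A)\,|V-\tfrac12|\big]\ge\int_0^{p/2}(p-2t)\,dt=\frac{p^2}4.
$$
Choose $a>0$ with $P(\eta>a)=\frac14$. The event $A$ occurs if $0<|X|\le ah$, $|\eta|>a$, and $\eta$ has the sign of $X$. Therefore
$$
|(b_n,\psi)|\ge\tfrac1{64}\,P(|X|\le ah)^2.\tag{9}
$$

For the distribution in the Example and $h=cn^{-\alpha}$, the right side has order $(\log n)^{-2}$. By Theorem B the rest of the error is $O_p(n^{-1/2})$, which proves the claim. For $X$ uniform on $[-1,1]$ the right side is $a^2h^2/64$, so $0<\alpha\le1/4$ fails even for that distribution.

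The next theorem gives conditions under which the bias can be dropped. Write $(\beta_n,\psi)=E[(Z_n-Z)\psi(T(X))]$ for the part due to smoothing in $y$. It is zero for the mean and for the indicator version of the distribution estimator.

**Theorem C.** *In the setting of Theorem B, the following hold on $D_2(W)$.*

*(a) Always, $(b_n-\beta_n,\psi)=O(\omega(2h))$.*

*(b) If each $F_j$ has a locally Lipschitz derivative on $\{t:0<F_j(t)<1\}$, then $(b_n-\beta_n,\psi)=O(h^2)$.*

*(c) Let $Z_n=Z$, and choose $h$ from the data so that $0<2h<\min_j\min_{i\ne k}|X_i^j-X_k^j|$. Then $\sqrt n(\hat\theta-\theta)$ converges to $Q$, with no further assumption on the distribution.*

Proof. See Appendix.

When $Z_n=Z$, ZW's conclusion thus holds without a bias term for every continuous conditioning distribution, provided $\sqrt n\,\omega(2h)\to0$ or $h$ is chosen as in (c). Under (b) it holds for $h=cn^{-\alpha}$ with any $\alpha>1/4$, and (9) shows that this range is sharp. Condition (b) concerns only the one-dimensional marginals, so the joint law of $X$ may be singular.

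**Remark 2.** With smoothing in $y$, put $g(y)=(F_{y|x},\psi)$. Then $(\beta_n,\psi)=\int G(v)[g(y-h_yv)-g(y)]\,dv$. This is $O(h_y^2)$ if $G$ has order at least two and $g$ is twice continuously differentiable near $y$.

## 7 Conclusion and further questions

The fluctuations of all three estimators are determined by the limiting effect of one observation, and they require no differentiability of the distribution. The biases behave differently. For the density, the kernel smooths the test function, which is regular by choice. For the conditional estimators it also smooths the marginal distribution functions, so their regularity matters.

Two questions are not addressed here: the exact order of the bias for marginals of intermediate regularity, and a comparably short argument for dependent observations.

## 8 Appendix

**Proof of Theorem A.**

A change of variables gives $n(\hat f,\psi)=\sum_i\psi_h(X_i)$, where $\psi_h(x)=\int K(w)\psi(x-hw)\,dw$. Deleting the first term changes this sum by $\psi_h(X_1)$, and $\psi_h\to\psi$ uniformly. By the Lemma, $\sqrt n(\hat f-E\hat f)$ converges to $\psi\mapsto U(\psi(X))$.

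Expand $\psi(x-hw)$ to order $l$. The terms of degrees $1,\dots,l-1$ integrate to zero against $K$. The remainder is $o(\bar h^l)$ uniformly in $x$, since the derivatives of order $l$ are uniformly continuous. Thus $(E\hat f-f,\psi)=\bar h^l(B(h,K),\psi)+o(\bar h^l)$, with $(B(h,K),\psi)$ bounded in $h$. Both assertions follow. $\blacksquare$

**Proof of Theorem B.**

Let $\bar T$ be the vector of empirical marginal distribution functions, so that $\hat T(x)=\int K(v)\bar T(x+hv)\,dv$. By the Glivenko–Cantelli theorem,
$$
\delta_n:=\sup_{x,\,|w|\le1}|\hat T(x-hw)-T(x)|\le\kappa\big(\sup|\bar T-T|+\omega(2h)\big)\to0\quad\text{a.s.}\tag{10}
$$
Also $|J_h|\le\kappa$, and for $|w|\le1$,
$$
J_h(s,x-hw)=J(s,x)\quad\text{whenever }\min_j|s^j-x^j|>2h.\tag{11}
$$
Suppose first that $Z_n\to Z$ in $L_2$. This covers the conditional distribution, and the mean when $EY^2<\infty$.

*Deletion.* Let $S_n=n(\hat\theta,\psi)$, as given by (5). Form $S_n'$ by omitting the term $i=1$ and replacing $\hat T$ with $\hat T_-=\hat T-n^{-1}J_h(X_1,\cdot)$. Then $S_n'$ does not involve $O_1$, and
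$$
S_n-S_n'=Z_{n1}\int K(w)\,\psi\big(\hat T(X_1-hw)\big)\,dw+\frac1n\sum_{i=2}^nZ_{ni}\Delta_{ni},\tag{12}
$$
where
$$
\Delta_{ni}=\int K(w)\;n\big[\psi\circ\hat T-\psi\circ\hat T_-\big](X_i-hw)\,dw.
$$
By (10) and dominated convergence, the first term of (12) tends in $L_2$ to the first term of (6).

By the mean value theorem, the factor multiplying $K(w)$ in $\Delta_{ni}$ equals $\nabla\psi(\tau)\cdot J_h(X_1,X_i-hw)$ for some $\tau$ with $|\tau-T(X_i)|\le\delta_n+\kappa/n$. By Assumption 2, $X_1$ and $X_i$ almost surely differ in every coordinate. So (10) and (11) give, boundedly and almost surely,
$$
\Delta_{ni}\to\Delta_i:=\nabla\psi(T(X_i))\cdot J(X_1,X_i).
$$
Hence $\|Z_{ni}\Delta_{ni}-Z(O_i)\Delta_i\|\to0$, and by symmetry this norm is the same for $i=2,\dots,n$. The second term of (12) is therefore within $o(1)$, in $L_2$, of $n^{-1}\sum_{i\ge2}Z(O_i)\Delta_i$.

Given $O_1$, these last summands are independent and identically distributed, and their unconditional second moment is finite. Their average thus tends in $L_2$ to their conditional mean, which is the second term of (6). The Lemma now gives (1) with $\xi=\xi_\psi$.

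*Centering.* Condition on $O_1$, fix $w$, and put $x=X_1-hw$. The difference $e=\hat T(x)-T_h(x)$ is an average of $n$ terms bounded by $2\kappa$, of which all but the first are independent and centered. So $E(e\mid O_1)$ and $E(|e|^2\mid O_1)$ are $O(1/n)$, uniformly in $O_1$ and $w$. By Taylor's formula,
$$
E\big[\psi(\hat T(x))\mid O_1\big]=\psi(T_h(x))+O(1/n).
$$
Multiplying by $Z_{n1}K(w)$ and integrating gives $E(\hat\theta,\psi)=(\theta_n,\psi)+O(1/n)$. This proves the theorem when $Z_n\to Z$ in $L_2$.

*The mean under Assumption 3.* Choose a compact $C\subset W$ containing an $\varepsilon$-neighborhood of $\operatorname{supp}\psi$. Replace $Y$ by the square integrable variable $Y\,I(T(X)\in C)$. This leaves $(\theta,\psi)$ and $\xi_\psi$ unchanged. It leaves $(\theta_n,\psi)$ unchanged once $\kappa\omega(2h)<\varepsilon$, and $(\hat\theta,\psi)$ unchanged once $\delta_n<\varepsilon$. By (10), the case already proved applies. $\blacksquare$

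**Proof of the Corollary.**

Being bounded and linear, $U$ commutes with the deterministic integrals in (8). By (2), the last term of (8), including the sign $(-1)^d$, is $U(Z\psi(T(X)))$.

Fix $j$, and let $X[t]$ be $X$ with its $j$th coordinate replaced by $\max(X^j,t)$. Insert $F_{xy}(x,y)=E[Z\,I(X\le x)]$ in the $j$th terms of the two sums. Apply (2) to $\partial_j\psi$, in all coordinates for the first sum and in the coordinates other than $j$ for the second. The two terms become $U(g_1(X^j))$ and $U(g_2(X^j))$, where
$$
g_1(t)=E\big[Z\,\partial_j\psi(T(X[t]))\big],\qquad g_2(t)=-E\big[Z\,I(X^j\le t)\,\partial_j\psi(T(X[t]))\big].
$$
Now $g_1(t)+g_2(t)=E[Z\,I(t<X^j)\,\partial_j\psi(T(X))]$. Since $F_j$ is continuous, summing over $j$ gives the second term of (6). This proves (8).

For the mean, (4) and the linearity of (6) in $Z$ show that the $\nu$th term of the series is $U(\xi_\psi)$ with $Z=Y\rho_\nu(Y)$. By (7) and dominated convergence, the series converges in $L_2$ to $U(\xi_\psi)$ with $Z=Y$. $\blacksquare$

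**Proof of Theorem C.**

Take $C$ as in the proof of Theorem B. We have $(b_n-\beta_n,\psi)=E[Z_nr_h(X)]$, where
$$
r_h(x)=\int K(w)\big[\psi(T_h(x-hw))-\psi(T(x))\big]\,dw.
$$
For $|w|\le1$, $|T_h(x-hw)-T(x)|\le\kappa\omega(2h)$. So $\sup|r_h|=O(\omega(2h))$, and for small $h$ the function $r_h$ vanishes outside $T^{-1}(C)$. Since $E[|Z_n|I(T(X)\in C)]$ is bounded, (a) follows.

For (b), note that $T^{-1}(C)$ is a compact subset of $\prod_j\{0<F_j<1\}$. Uniformly on it, the $j$th coordinate of $T_h(x-hw)-T(x)$ is
$$
hF_j'(x^j)\int K(v)(v^j-w^j)\,dv+O(h^2).
$$
Expand $\psi$ about $T(x)$. The term of order $h$ in $r_h$ vanishes, because $\iint K(v)K(w)(v^j-w^j)\,dv\,dw=0$. Thus $\sup|r_h|=O(h^2)$.

For (c), formula (5) and the proof of Theorem B remain valid at $h=0$. There $b_n=0$, and the statistic is $n^{-1}\sum_iZ(O_i)\psi(\bar T(X_i))$. For the bandwidth in (c), (11) applies to every pair of distinct observations, so
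$$
|\hat T(X_i-hw)-\bar T(X_i)|\le(\kappa+1)/n.
$$
Almost surely for large $n$, the two statistics therefore differ by at most a constant times $n^{-2}\sum_i|Z(O_i)|\,I(T(X_i)\in C)$. This is $O_p(1/n)$. $\blacksquare$
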